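# A Short Proof That the Triangular Fuzzy Rescaling Distance Is a Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparing uncertain data measured in different units requires a distance that corrects for scale. The Triangular Fuzzy Rescaling Distance ($d_{TR}$) of Soria, Valls and Hernández does this for tuples of Triangular Fuzzy Numbers (TFNs). Their proof that it is a metric relies on Minkowski's inequality. This note obtains the triangle inequality from one line of estimates, whose only analytic input is the convexity of $x^\lambda$. The argument condenses a classical convexity method and needs no norm, case distinction, optimization or limit. It covers every dimension, every weighting vector and every $\lambda\geq1$. We also make a necessary correction to the statement: $d_{TR}$ separates points exactly when all weights are positive. Boundedness, scale invariance, origin invariance and normalization each follow in a few lines.

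**Keywords:** Triangular Fuzzy Numbers, Fuzzy Distance, Triangle Inequality, Convexity.

## 1 Introduction

Imprecise measurements and expert judgments are often modeled by fuzzy sets [2], and TFNs are among the simplest such models. An alternative assessed on several criteria then becomes a tuple of TFNs, each with its own range and unit. Soria, Valls and Hernández [1] introduced $d_{TR}$ to compare such tuples. Their main result [1, Proposition 1] states that it is a metric.

The substantial part of that result is the triangle inequality. The proof in [1], the only one we know for $d_{TR}$, reduces it to the weighted Minkowski inequality, which is quoted. The general theory of product metrics [3] leaves the same inequality to be verified. A self-contained proof along these lines must therefore include a proof of Minkowski's inequality, and three are well known. The traditional one uses Hölder's inequality and treats $\lambda=1$ separately [4]. A shorter one disposes of vectors of norm zero, normalizes the others and applies convexity [5, 6]. Maligranda's proof first expresses $(x+y)^\lambda$ as an infimum over a parameter [7].

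The last two arguments are the closest to ours, and the convexity step is theirs. We combine it with the choice of scaling factors strictly larger than the lengths involved, a device familiar from the subadditivity of the gauge of a convex set [8]. A failure of the triangle inequality would supply two such factors whose sum is exactly the third distance. This removes the zero case of [5, 6], the infimum formula of [7] and the final passage to the limit in [8]. Compared with [1] completed by the traditional argument, both named inequalities disappear. Compared with [1] completed by [5–7], the saving is smaller: the proof has fewer steps, but the underlying principle is the same.

Section 2 fixes the notation. Section 3 proves the metric property and the other four propositions of [1]. Section 4 gives a numerical example, Section 5 revisits one entry of the case study in [1], and Section 6 concludes.

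## 2 Preliminaries

### 2.1 Fuzzy Numbers

**Definition 1 (Triangular Fuzzy Number).** A TFN is identified with its triple of real vertices $(f^{(1)},f^{(2)},f^{(3)})$, where $f^{(1)}\le f^{(2)}\le f^{(3)}$. The outer vertices are the endpoints of its support, and the middle one is its peak. It *lies in* $[a,b]$ if all three vertices do.

### 2.2 Distance Function

**Definition 2 (Metric).** A *pseudometric* on a set $F$ is a symmetric function $d:F\times F\to[0,\infty)$ such that $d(f,f)=0$ and $d(f,h)\le d(f,g)+d(g,h)$ for all $f,g,h\in F$. It is a *metric* if, in addition, $d(f,g)=0$ implies $f=g$.

### 2.3 Linear Rescaling

**Definition 3 (Linear Rescaling).** For $a<b$ and $M>0$, the Linear Rescaling of $[a,b]$ onto $[0,M]$ is the map $LRE(x)=M(x-a)/(b-a)$.

### 2.4 Convexity

For $\lambda\ge1$, the function $\varphi(x)=x^\lambda$ is increasing and convex on $[0,\infty)$:

$$\big(\theta x+(1-\theta)y\big)^\lambda\le\theta x^\lambda+(1-\theta)y^\lambda\qquad(x,y\ge0,\ 0\le\theta\le1).\tag{1}$$

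Indeed, $\varphi'$ is non-decreasing, so $\varphi(u)\ge\varphi(z)+\varphi'(z)(u-z)$ for all $u,z\geq0$. Taking $z=\theta x+(1-\theta)y$ and averaging the instances $u=x$ and $u=y$ with weights $\theta$ and $1-\theta$ gives (1).

## 3 Triangular Fuzzy Rescaling Distance

### 3.1 Definition and Properties

**Definition 4 (Triangular Fuzzy Rescaling Distance [1]).** Fix $\lambda\ge1$ and $M>0$. For $i=1,\dots,n$, fix real numbers $a_i<b_i$ and weights $\omega_i\in[0,1]$ with $\sum_i\omega_i=1$. Let $\mathcal F$ consist of the tuples $\tilde f=(\tilde f_1,\dots,\tilde f_n)$ in which each $\tilde f_i$ is a TFN lying in $[a_i,b_i]$. For $\tilde f,\tilde g\in\mathcal F$, put

$$\delta_i(\tilde f,\tilde g)=\frac M4\cdot\frac{|f_i^{(1)}-g_i^{(1)}|+2|f_i^{(2)}-g_i^{(2)}|+|f_i^{(3)}-g_i^{(3)}|}{b_i-a_i},\tag{2}$$

$$d_{TR}(\tilde f,\tilde g)=\Big(\sum_{i=1}^n\omega_i\,\delta_i(\tilde f,\tilde g)^\lambda\Big)^{1/\lambda}.\tag{3}$$

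This is the formula of [1, Definition 6] with the factor $M/4$ moved inside the sum.

**Proposition 1 (Metric).** The function $d_{TR}$ is a pseudometric on $\mathcal F$, and $d_{TR}(\tilde f,\tilde g)=0$ if and only if $\tilde f_i=\tilde g_i$ for every $i$ with $\omega_i>0$. In particular, $d_{TR}$ is a metric when all weights are positive.

*Proof.* Non-negativity and symmetry: each $\delta_i$ has both properties, and (3) preserves them.

Identity of indiscernibles: the sum in (3) vanishes exactly when $\delta_i(\tilde f,\tilde g)=0$ for every $i$ with $\omega_i>0$. By (2), $\delta_i(\tilde f,\tilde g)=0$ means that $\tilde f_i$ and $\tilde g_i$ have the same vertices.

Triangle inequality: let $P,Q,R$ be the values of $d_{TR}$, and $p_i,q_i,r_i$ those of $\delta_i$, on the pairs $(\tilde f,\tilde g)$, $(\tilde g,\tilde h)$, $(\tilde f,\tilde h)$, respectively. Applying $|x-z|\le|x-y|+|y-z|$ to each vertex gives $r_i\le p_i+q_i$.

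Suppose that $R>P+Q$, and write $R=s+t$ with $s>P$ and $t>Q$. Then $s,t>0$, and by (3) and (1),

$$1=\sum_i\omega_i\Big(\frac{r_i}{R}\Big)^{\lambda}\le\sum_i\omega_i\Big(\frac sR\cdot\frac{p_i}{s}+\frac tR\cdot\frac{q_i}{t}\Big)^{\lambda}\le\frac sR\Big(\frac Ps\Big)^{\lambda}+\frac tR\Big(\frac Qt\Big)^{\lambda}<\frac sR+\frac tR=1.$$

This contradiction shows that $R\le P+Q$. ■

**Remark 1 (Zero Weights).** The statement in [1] allows zero weights, but it is false in that case. If $\omega_j=0$, take two tuples that agree outside position $j$ and have entries $(a_j,a_j,a_j)$ and $(b_j,b_j,b_j)$ there. They are distinct and at distance zero. Thus $d_{TR}$ is a metric if and only if all weights are positive, and Proposition 1 establishes each axiom for all the parameters of Definition 4 for which it holds.

**Proposition 2 (Bounded).** For all $\tilde f,\tilde g\in\mathcal F$, we have $0\le d_{TR}(\tilde f,\tilde g)\le M$.

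*Proof.* Each absolute difference in (2) is at most $b_i-a_i$, so $0\le\delta_i\le M$. Hence $0\le\sum_i\omega_i\delta_i^\lambda\le M^\lambda$. ■

**Proposition 3 (Scale and Origin Invariance).** Let $k_i>0$ and $\phi_i\in\mathbb R$. Applying $x\mapsto k_ix+\phi_i$ to the vertices and to the range in each dimension $i$ leaves $d_{TR}$ unchanged.

*Proof.* The shift $\phi_i$ cancels in every difference in (2), and the factor $k_i$ cancels between numerator and denominator. ■

This contains Propositions 3 and 4 of [1].

**Proposition 4 (Normalization).** Let $LRE_i$ be the Linear Rescaling of $[a_i,b_i]$ onto $[0,M]$, and let $(c_1,c_2,c_3)=(1,2,1)$. Then

$$d_{TR}(\tilde f,\tilde g)=\frac14\left(\sum_{i=1}^n\omega_i\Big(\sum_{j=1}^3c_j\,\big|LRE_i(f_i^{(j)})-LRE_i(g_i^{(j)})\big|\Big)^{\lambda}\right)^{1/\lambda}.\tag{4}$$

*Proof.* Substitute $M|x-y|/(b_i-a_i)=|LRE_i(x)-LRE_i(y)|$ into (2). ■

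**Remark 2 (Absolute Values).** This is Proposition 5 of [1], whose proof ends with signed differences in place of the absolute values in (4). The absolute values are needed. For $n=1$, range $[0,4]$ and $M=4$, the TFNs $(0,2,4)$ and $(1,2,3)$ are at distance $1/2$, although their signed differences cancel.

## 4 Numerical Example

To illustrate the quantities in the proof of Proposition 1, take the ranges $[0,10]$ and $[0,100]$, with $\omega_1=\omega_2=1/2$, $\lambda=2$ and $M=100$. Let

$$\tilde f=\big((0,1,2),(10,20,30)\big),\quad\tilde g=\big((1,2,3),(80,90,100)\big),\quad\tilde h=\big((8,9,10),(70,80,90)\big).$$

***Step 1.*** *Compare the entries.* Formula (2) gives $(p_1,p_2)=(10,70)$, $(q_1,q_2)=(70,10)$ and $(r_1,r_2)=(80,60)$, so $r_i\le p_i+q_i$ in both dimensions.

***Step 2.*** *Aggregate.* Formula (3) gives $P=Q=50$ and $R=\sqrt{5000}\approx70.71$, which is below $P+Q=100$.

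## 5 An Application to Fuzzy Multi-Criteria Decision Making

The metric property also serves as a check on computed results. The case study in [1, Section 5] ranks five cities by their distance from an ideal profile, using $M=100$ and five weights equal to $0.2$. For $\lambda=500$, its Table 2 reports the distance $0.00$ for city C3, although C3 differs from the ideal. Proposition 1 shows that the true distance is positive.

The data for C3 in [1, Table 1] give $(\delta_1,\dots,\delta_5)=(5,\ 2,\ 2.75,\ 1.75,\ 5.25)$. Therefore

$$d_{TR}=5.25\,\big(0.2\,(1+\varepsilon)\big)^{1/500},\qquad0<\varepsilon\le4\,(20/21)^{500}<10^{-9},$$

so the correct value is $5.23$ to two decimals. The reported zero is probably due to floating-point underflow. C3 remains in first place.

## 6 Conclusion

The triangle inequality for $d_{TR}$ follows from a single use of the convexity of $x^\lambda$, without appeal to the inequalities of Minkowski or Hölder. The other properties can be read from the one-dimensional distances $\delta_i$. The function is a pseudometric for all admissible weights, and a metric exactly when they are all positive.

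The proof of Proposition 1 uses only that each $\delta_i$ is a metric on the $i$-th entries. It therefore applies unchanged to trapezoidal fuzzy numbers, an extension suggested in [1], if (2) is replaced by any combination of the four absolute vertex differences with positive coefficients.
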